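# POLICY ITERATION FOR MISSPECIFIED MDPS: HOW MANY STEPS PER OBSERVATION?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Jiang and Shanbhag (2015) solve a finite discounted Markov decision process (MDP) with unknown data by alternating one stochastic approximation update of the model with one step of policy iteration. We ask how many steps per update are needed for the policy to be *exactly* optimal for the current model at all but finitely many times. For steplengths $k^{-\nu}$ with $0<\nu\le1$, we prove the following: (1) Under nondegenerate noise, $h(\lfloor 2/\nu\rfloor)$ steps suffice almost surely, where $h(i)$ is the worst-case iteration count on MDPs with $i$ more state-action pairs than states. This number depends on neither the size of the MDP nor its discount factor. It is **two** for $2/3<\nu\le1$, which covers sample averages, and **four** for $1/2<\nu\le2/3$; (2) The count is sharp for every $\nu$. In particular, under Gaussian reward noise the one-step scheme fails infinitely often as soon as two tied actions interact; and (3) Under degenerate noise no constant count suffices, but a reward perturbation of smaller order than the statistical error restores the same count.

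## 1 INTRODUCTION

A finite MDP has a state set $\mathscr S$, a set $\mathscr E$ of $N$ state-action pairs, and a discount factor $\gamma\in(0,1)$. A *model* $M=(r,P)$ assigns to each pair a reward $r(s,a)$ and a row vector $P(s,a)$ of transition probabilities. We identify a deterministic policy $\pi$ with the set of pairs it uses. Its transition matrix is $P^\pi$, its value is $v^\pi_M$, and the optimal value is $v^*_M$. Its advantages are
$$A^\pi_M(s,a)\triangleq r(s,a)+\gamma P(s,a)v^\pi_M-v^\pi_M(s),$$
and any two policies satisfy
$$v^{\sigma}_M-v^\pi_M=(I-\gamma P^{\sigma})^{-1}A_M^\pi(\cdot,\sigma(\cdot)).\tag{1}$$
A pair is *optimal* if some optimal policy uses it. We write $\|\cdot\|$ for the maximum norm and $|\cdot|$ for the Euclidean norm.

A step $\mathscr H_M$ of policy iteration (Howard 1960) selects an action of largest advantage in every state. It is classical (Puterman 1994, Scherrer 2016) that $v^{\mathscr H\pi}\ge v^\pi$, with equality only for optimal $\pi$, and that
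$$\|v^*-v^{\mathscr H\pi}\|\le\gamma\|v^*-v^\pi\|.\tag{2}$$
The *run* from $\pi$ is the sequence of iterates up to the first optimal one. Its *length* is the number of steps.

When the true model $M^*$ is unknown, a learner supplies estimates $M_1,M_2,\dots$. Jiang and Shanbhag (2015) propose taking one step of policy iteration per estimate, and study the convergence of the resulting values. We ask whether such a scheme eventually does as well as solving every $M_k$ to optimality. If $M^*$ has a unique optimal policy, it plainly does. If $M^*$ has ties, as symmetric networks and grids typically do, the optimal policy of $M_k$ can change forever, and the algorithm must keep up with it.

Schemes with converging parameters go back to Federgruen and Schweitzer (1981), and Song and Iannelli (2024) couple identification with policy iteration in linear-quadratic control. These works give convergence and error bounds. Zhu, Dong, and Lam (2019) derive the non-Gaussian limit of the exactly solved empirical MDP under ties. Devroye, Lugosi, and Neu (2013) count leader changes among random walks, which corresponds to a single state. For solving one model exactly, the standard bound is $O\big(\frac N{1-\gamma}\log\frac1{1-\gamma}\big)$ steps (Ye 2011, Scherrer 2016). Exponentially many steps can be needed when $\gamma$ is near one (Fearnley 2010, Hollanders, Delvenne, and Jungers 2012). For the total reward criterion, superpolynomial bounds persist when the data are randomly perturbed (Christ and Yannakakis 2022). We know of no earlier bound on the work per observation that is independent of the MDP.

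**The learning scheme:** Let $M_k=M(\theta_k)$ and $M^*=M(\theta^*)$, where $\theta_0\in\Theta$ is fixed and
$$\theta_k:=\Pi_\Theta\big(\theta_{k-1}-\alpha_k(f(\theta_{k-1})+\xi_k)\big),\qquad \alpha_k=k^{-\nu},\quad 0<\nu\le1.\tag{Learning}$$
Constant factors in the steplengths are absorbed into $f$ and $\xi_k$. The projected gradient recursions of Jiang and Shanbhag have this form with $\nu=1$. Throughout,
$$j\triangleq\lfloor2/\nu\rfloor .$$

**Why $j$ appears:** The estimate fluctuates on the scale $\sqrt{\alpha_k}$ but moves by only about $\alpha_k$ per update. Heuristically, $i$ given ties are all within one update of being reversed with probability about $\alpha_k^{i/2}$. This is summable exactly when $i>j$. The algorithm should therefore eventually face subproblems with at most $j$ spare actions. For $\nu=1$ this is the dichotomy of Pólya (1921): random walk is recurrent in two dimensions and transient in three.

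The paper answers three questions.

*(i) How many steps suffice?* Section 2 proves that $h(j)$ do, and computes $h(2)=2$ and $h(3)=4$.

*(ii) Are they needed?* Section 3 proves that they are. For Gaussian reward noise and known transitions, it finds the exact count for each individual MDP.

*(iii) What if the noise is degenerate?* Section 4 gives a counterexample, a remedy, and a finite-time bound that involves no action gaps.

## 2 A SUFFICIENT NUMBER OF STEPS

Fix $m\in\{1,2,\dots,\infty\}$. The case $m=1$ is the scheme of Jiang and Shanbhag, and $m=\infty$ means iterating to optimality.

> **Algorithm I: Misspecified policy iteration with $m$ steps.**
> Choose $\theta_0$ and a policy $\pi_0$, and set $k=1$.
> **Step 1:** Obtain $\theta_k$ from (Learning).
> **Step 2:** Set $\pi_k:=\mathscr H_{M_k}^{\,m}\pi_{k-1}$, increase $k$ by one, and return to Step 1.

Let $T_k$ be the length of the run from $\pi_{k-1}$ in $M_k$. Time $k$ is a *miss* if $\pi_k$ is not optimal for $M_k$, that is, if $T_k>m$.

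A model is *tie-free* if $A^\pi(s,a)\ne A^\pi(s,b)$ for all $\pi$, $s$ and $a\neq b$. Each such difference is a nonzero linear form in $r$, so adding $(\varepsilon,\varepsilon^2,\dots,\varepsilon^N)$ to $r$ gives a tie-free model for all small $\varepsilon>0$. We use the lexicographic rule, which breaks ties in $\mathscr H_M$ as this perturbed model does.

The *excess* of an MDP is $N-|\mathscr S|$. Let $h(i)$ be the greatest length of a run in a tie-free model of excess at most $i$, over all state sets and discount factors. Such a model has at most $2^i$ policies, so $h(i)<2^i$.

**Assumption 1**

(a) $\Theta$ is closed and convex, $\theta^*$ lies in its interior, and $M(\cdot)$ is twice continuously differentiable near $\theta^*$.

(b) On $\Theta$, $|f(\theta)|\le\Lambda|\theta-\theta^*|$ and $f(\theta)^\top(\theta-\theta^*)\ge\mu|\theta-\theta^*|^2$. Here $\mu>0$, and $\mu>1/2$ if $\nu=1$.

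(c) The noise is adapted to a filtration $(\mathscr F_k)$ with $\mathscr F_0$ trivial. It satisfies $\mathbb E[\xi_k\mid\mathscr F_{k-1}]=0$ and $\mathbb E[|\xi_k|^q\mid\mathscr F_{k-1}]\le C_q$ for every $q\ge1$. Moreover, $\mathbb E[\xi_k\xi_k^\top\mid\mathscr F_{k-1}]\to\Sigma$ a.s. for a deterministic $\Sigma$.

Equality constraints, such as unit row sums, are handled by working in the affine hull of $\Theta$.

**Assumption 2** Let $\pi$ be any optimal policy of $M^*$, and let $J$ be any set of $j+1$ optimal pairs outside $\pi$. If $L$ is the Jacobian of $\theta\mapsto(A^\pi_{M(\theta)}(e))_{e\in J}$ at $\theta^*$, then $L\Sigma L^\top$ is nonsingular.

Corollary 1 reduces Assumption 2 to a variance condition for empirical models. Below, $c$ and $C$ denote positive deterministic constants that may change from line to line.

We start with two deterministic lemmas. For two actions per state, property (3) below is the order-regularity condition of Hansen and Zwick, and the corresponding upper bounds are known (Hansen 2012, Gerencsér et al. 2017). We give a direct proof that also covers states with more actions.

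**Lemma 1 (Models of small excess)** $h(2)=2$ and $h(3)=4$.

*Proof.* Let $\sigma_0,\dots,\sigma_n$ be a run, and put $\sigma_{n+1}=\sigma_n$. We claim that for $0\le i<l\le n$ some state $s$ satisfies
$$\sigma_i(s)\notin\{\sigma_{i+1}(s),\sigma_l(s),\sigma_{l+1}(s)\}.\tag{3}$$
Let $s$ maximize $w=v^{\sigma_l}-v^{\sigma_i}$, so that $w(s)>0$. For every action $a$,
$$A^{\sigma_l}(s,a)-A^{\sigma_i}(s,a)=\gamma P(s,a)w-w(s)<0.$$
Hence $A^{\sigma_l}(s,\sigma_i(s))<0<A^{\sigma_i}(s,\sigma_l(s))$, which gives (3). In particular,

$(*)$ if a step changes only one state, the abandoned action is never used again.

States with one action can be ignored. The policies of a run are distinct, so a single state with $i+1$ actions gives $n\le i$. Three shapes remain.

*Two states with two actions each.* Let $\sigma_0=00$. If the first step changes one state, $(*)$ gives $n\le2$. Otherwise $\sigma_1=11$, and $n=3$ would make $01$ and $10$ consecutive, contrary to (3) with $i=0$. Thus $n\le2$.

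*Two states with three and two actions.* If $n=5$, all six policies are visited. By $(*)$, each of the first three steps must then change both states. Up to labels, the run begins $(a,0),(b,1),(c,0),(a,1)$. This contradicts (3) with $i=0$ and $l=2$. Thus $n\le4$.

*Three states with two actions each.* Let $\sigma_0=000$.

(a) If the first step changes one state, the rest of the run lies in a square face, so $n\le3$.

(b) Suppose $\sigma_1=110$. By (3) with $i=0$, the first two digits of later policies are never $00$ and never pass directly between $10$ and $01$. If $111$ is not visited, then $\sigma_1,\dots,\sigma_n$ lie in a square face and $n\le3$. In general, suppose $n\ge5$. By (a), the second step changes at least two states, so by symmetry $\sigma_2=101$. By (3) with $i=1$, the last two digits are thereafter never $10$ and never pass directly between $00$ and $11$. Thus $\{\sigma_3,\sigma_4,\sigma_5\}=\{100,111,011\}$, yet $100$ can be consecutive with neither of the others. Hence $n\le4$.

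(c) If $\sigma_1=111$, the run from $\sigma_1$ avoids its antipode $\sigma_0$. By (a) and the first part of (b), that run has length at most three. Hence $n\le4$.

For the lower bounds take $\gamma=0.9$, an absorbing state $0$ with reward zero, and the following deterministic actions.

| State | Action 0 | Action 1 |
|---|---|---|
| 1 | reward $0$, go to 2 | reward $3$, go to 0 |
| 2 | reward $0$, go to 1 | reward $2$, go to 3 |
| 3 | reward $0$, go to 0 | reward $-1$, go to 1 |

The run from $000$ is $000,110,101,111,011$. Its first four value vectors are $(0,0,0)$, $(3,2,0)$, $(3,2.7,1.7)$ and $(3,3.53,1.7)$. All comparisons are strict, so the run survives a small perturbation to a tie-free model. This gives $h(3)\ge4$. Deleting action 0 at state 3 and starting from $101$ gives $h(2)\ge2$. ∎

**Lemma 2 (Long runs need many near-ties)** Suppose the run from $\pi$ in $M$ is longer than $h(j)$. Let $\ell=\|v^*_M-v^\pi_M\|$ and let $\bar\pi$ be optimal. Then at least $j+1$ pairs $e\notin\bar\pi$ satisfy $-\ell\le A_M^{\bar\pi}(e)\le0$.

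*Proof.* Let $\mathscr B=\{e:A^{\bar\pi}(e)\ge-\ell\}$. Since $A^{\bar\pi}\le0$, identity (1) gives, for every iterate $\sigma$ of $\pi$,
$$-\ell\le v^\sigma(s)-v^*(s)\le A^{\bar\pi}(s,\sigma(s)).$$
All iterates therefore lie in $\mathscr B$. They are consequently also the iterates of the lexicographically perturbed model restricted to $\mathscr B$. If $|\mathscr B\setminus\bar\pi|\le j$, they are constant after $h(j)$ steps. A fixed point of $\mathscr H_M$ is optimal, which contradicts the hypothesis. ∎

Next we bound $\Delta_k\triangleq\theta_k-\theta^*$ and the lag $\ell_k\triangleq\|v^*_{M_k}-v_{M_k}^{\pi_{k-1}}\|$. The moment estimate is standard.

**Lemma 3** Let Assumption 1 hold. For each integer $q\ge1$ there is a constant $C$ such that, for all $n\ge0$,
$$\limsup_{k\to\infty}\alpha_k^{-q}\,\mathbb E[|\Delta_k|^{2q}\mid\mathscr F_n]\le C\quad\text{a.s.}\tag{4}$$
For every $\varepsilon>0$, almost surely $|\Delta_k|^2=O(k^\varepsilon\alpha_k)$ and $\ell_k=O(k^\varepsilon\alpha_k)$.

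*Proof.* We use the nonexpansiveness of $\Pi_\Theta$ and the inequality
$$|x+y|^{2q}\le|x|^{2q}+2q|x|^{2q-2}x^\top y+C(|x|^{2q-2}|y|^2+|y|^{2q}).$$
For any $\mu'<\mu$ and all large $k$, these and Young's inequality give
$$\begin{aligned}\mathbb E[|\Delta_k|^{2q}\mid\mathscr F_{k-1}]&\le(1-2q\mu\alpha_k+C\alpha_k^2)|\Delta_{k-1}|^{2q}+C\alpha_k^2|\Delta_{k-1}|^{2q-2}+C\alpha_k^{2q}\\&\le(1-2q\mu'\alpha_k)|\Delta_{k-1}|^{2q}+C\alpha_k^{q+1}.\end{aligned}$$
Take $\mu'>0$, with $\mu'>1/2$ if $\nu=1$. Since $(\alpha_{k-1}/\alpha_k)^q=1+q\nu/k+O(k^{-2})$, the sequence $u_k$ under the limit in (4) eventually satisfies $u_k\le(1-c\alpha_k)u_{k-1}+C\alpha_k$. This proves (4).

Markov's inequality and the Borel–Cantelli lemma now give $|\Delta_k|^2=O(k^\varepsilon\alpha_k)$ and $|\xi_k|=O(k^\varepsilon)$ a.s. Hence $|\theta_k-\theta_{k-1}|=O(k^\varepsilon\alpha_k)$. Values are Lipschitz near $\theta^*$, so
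$$D_k\triangleq\max_\pi\|v^\pi_{M_k}-v^\pi_{M_{k-1}}\|=O(k^\varepsilon\alpha_k).$$
Finally, (2) and $m\ge1$ give
$$\ell_k\le\gamma\ell_{k-1}+2D_k,\tag{5}$$
and the bound on $\ell_k$ follows. ∎

The main estimate is a *lower* bound on the learning error, valid at all large times. It is an analogue for stochastic approximation of the rate of escape of Dvoretzky and Erdős (1951). The use of a negative power of the norm as a Lyapunov function goes back to Lamperti (1960). Here that function must also absorb the drift toward $\theta^*$.

**Lemma 4 (Rate of escape)** Let Assumption 1 hold. Let $L$ have $d>2/\nu$ rows, with $L\Sigma L^\top$ nonsingular. Then there is $\eta>0$ such that $|L\Delta_k|/(k^\eta\alpha_k)\to\infty$ a.s.

*Proof.* We may assume $L\Sigma L^\top=I$. Choose $p\in(2/\nu,d)$, so that $p>2$. Then choose $\eta\in(0,\nu/2)$ with
$$p\nu/2-(p-2)\eta>1.\tag{6}$$
Put $\tau_k=k^\eta\alpha_k$, $X_k=L\Delta_k/\tau_k$ and $\delta_k=\alpha_k/\tau_{k-1}\sim k^{-\eta}$. Let $\rho(x)=(1+|x|^2)^{1/2}$ and $\phi=\rho^{2-p}\in(0,1]$. The derivatives of $\phi$ of order $i\le3$ are bounded by $C\rho^{2-p-i}$, and
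$$\operatorname{tr}\nabla^2\phi=-(p-2)\big(d\rho^{-p}-p|x|^2\rho^{-p-2}\big)\le-(p-2)(d-p)\rho^{-p}.\tag{7}$$
For all $x$ and $y$ we have
$$\phi(x+y)\le\phi(x)+\nabla\phi(x)^\top y+\tfrac12y^\top\nabla^2\phi(x)y+C\rho(x)^{-p}(|y|^3+|y|^p).\tag{8}$$
If $|y|\le\rho(x)/2$, this is Taylor's theorem. Otherwise $\phi(x+y)\le1\le(2|y|/\rho(x))^p$, and the linear and quadratic terms are at most $C\rho(x)^{-p}|y|^3$ in absolute value.

Let $y_k=-\delta_kL(f(\theta_{k-1})+\xi_k)$. When the projection is inactive, $X_k=(\tau_{k-1}/\tau_k)(X_{k-1}+y_k)$. Since $\tau_k$ decreases, we then have $\phi(X_k)\le\phi(X_{k-1}+y_k)$. Once $\theta_{k-1}$ is close to the interior point $\theta^*$, the projection can be active only if $\alpha_k|\xi_k|\ge c$. This event has conditional probability $O(k^{-2})$.

Almost surely, as $k\to\infty$,
$$|\mathbb E[y_k\mid\mathscr F_{k-1}]|\le C\delta_k|\Delta_{k-1}|,\qquad \mathbb E[y_ky_k^\top\mid\mathscr F_{k-1}]=\delta_k^2(I+o(1)),$$
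and $\mathbb E[|y_k|^3+|y_k|^p\mid\mathscr F_{k-1}]=o(\delta_k^2)$. Write $\rho$ for $\rho(X_{k-1})$. By (7) and (8), almost surely for all large $k$,
$$\begin{aligned}\mathbb E[\phi(X_k)\mid\mathscr F_{k-1}]-\phi(X_{k-1})&\le-2c\,\delta_k^2\rho^{-p}+C\delta_k|\Delta_{k-1}|\rho^{1-p}+Ck^{-2}\\&\le-c\,\delta_k^2\rho^{-p}+C\delta_k^{2-p}|\Delta_{k-1}|^p+Ck^{-2},\end{aligned}$$
where the second line uses Young's inequality with exponents $p$ and $p/(p-1)$. The last two terms are a.s. summable by Lemma 3 and (6). The predictable variables
$$b_k\triangleq\big(\mathbb E[\phi(X_k)\mid\mathscr F_{k-1}]-\phi(X_{k-1})+c\,\delta_k^2\rho(X_{k-1})^{-p}\big)^+$$
are therefore a.s. summable.

We apply the theorem of Robbins and Siegmund (1971). It states that if $Z_k\ge0$ is adapted, $a_k,b_k\ge0$ are predictable, $\mathbb E[Z_k\mid\mathscr F_{k-1}]\le Z_{k-1}-a_k+b_k$, and $\sum b_k<\infty$ a.s., then a.s. $Z_k$ converges and $\sum a_k<\infty$. Thus $\phi(X_k)$ converges and $\sum\delta_k^2\rho(X_{k-1})^{-p}<\infty$. Since $\sum\delta_k^2=\infty$, the limit of $\phi(X_k)$ is zero. Hence $|X_k|\to\infty$. ∎

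**Proposition 1 (Sufficiency of $h(j)$ steps)** Under Assumptions 1 and 2, for every $m\ge1$,
$$\limsup_{k\to\infty}T_k\le h(j)\quad\text{a.s.}$$
In particular, there are a.s. finitely many misses when $m\ge h(j)$. Two steps suffice for $2/3<\nu\le1$, and four suffice for $1/2<\nu\le2/3$.

*Proof.* There are finitely many choices of $(\pi,J)$ in Assumption 2, so Lemma 4 applies to all of them with a common $\eta$. Fix $0<\varepsilon<\eta$ and a sample path on which the conclusions of Lemmas 3 and 4 hold.

Suppose $T_k>h(j)$ infinitely often. By Lemma 2, there are a policy $\pi$ and a set $J$ of $j+1$ pairs outside it such that, along a subsequence, $\pi$ is optimal for $M_k$ and $|A^\pi_{M_k}(e)|\le\ell_k$ on $J$. In the limit, $\pi$ is optimal for $M^*$ and $A^\pi_{M^*}$ vanishes on $J$. So $(\pi,J)$ is covered by Assumption 2. A Taylor expansion gives, along the subsequence,
$$|L\Delta_k|\le C\ell_k+C|\Delta_k|^2=O(k^\varepsilon\alpha_k).$$
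This contradicts Lemma 4. The numerical values come from Lemma 1. ∎

The basic example is the *empirical model*. Each round supplies a reward $R_e$ and a next state $S_e$ for every pair $e$. These observations are independent across pairs and i.i.d. across rounds, and $M_k$ consists of the sample means and frequencies after $k$ rounds.

**Corollary 1 (Two steps for the empirical model)** Suppose the rewards have finite moments of all orders. Suppose also that $\operatorname{Var}(R_e+\gamma v^*_{M^*}(S_e))>0$ for each optimal pair $e$ whose state has several optimal actions. Then Algorithm I with $m=2$ a.s. has finitely many misses.

*Proof.* Take $\theta=(r,P)$, with each row of $P$ restricted to the simplex on its true support. Assumption 1 holds with $\nu=1$ and $f(\theta)=\theta-\theta^*$. The projection is never active, so the supports need not be known.

For a direction $(\dot r,\dot P)$, put $z(e)=\dot r(e)+\gamma\dot P(e)v^*_{M^*}$. For optimal $\pi$, the derivative of $v^\pi$ in this direction is $(I-\gamma(P^*)^\pi)^{-1}z|_\pi$. The derivative of $A^\pi(e)$ is therefore $z(e)$ plus a linear function of $z|_\pi$. When the direction is a centered observation, the $z(e)$ are independent with variances $\operatorname{Var}(R_e+\gamma v^*_{M^*}(S_e))$. Since $J$ is disjoint from $\pi$, we get $L\Sigma L^\top\succeq\operatorname{diag}(\operatorname{Var}z(e))_{e\in J}\succ0$. ∎

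## 3 THE NECESSARY NUMBER OF STEPS

Let $\zeta_k$ be independent standard normal vectors, and define
$$W_k=(1-\alpha_k)W_{k-1}+\alpha_k\zeta_k,\qquad W_0=0.\tag{9}$$
The *Gaussian learner* has rewards $r_k=r^*+W_k\in\mathbb R^{\mathscr E}$. This is stochastic gradient descent on the squared loss, with observations $r^*+\zeta_k$. Its transitions $P_k$ either equal $P^*$ or come from an independent learner satisfying Assumption 1.

Assumption 1 then holds for the joint recursion. Assumption 2 holds as well, because the Jacobian of $A^\pi|_J$ with respect to $r|_J$ is the identity.

The following counterpart of Lemma 4 allows a moving target, which will account for the learned transitions.

**Lemma 5 (Recurrence)** Let $W_k\in\mathbb R^{\mathscr I}$ follow (9), and let $J\subset\mathscr I$ satisfy $1\le|J|\le j$. Let $g_k\in\mathbb R^{\mathscr I}$ be adapted to a filtration $(\mathscr G_k)$ that is independent of $(\zeta_k)$. Let $g^*\le0$ be a vector vanishing on $J$. Suppose that for some constant $R$ the events
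$$G_k=\{|g_{k-1}-g^*|\le R\sqrt{\alpha_k},\ |g_k-g_{k-1}|\le R\alpha_k\}$$
satisfy $\liminf_k\Pr(G_k\mid\mathscr G_n)\ge1/2$ a.s. for each $n$. Put $Y_k=W_k+g_k$. Then for all open balls $U',U\subset\mathbb R^J$ and all $b>0$, the events
$$E_k=\big\{Y_{k-1}|_J\in\alpha_kU',\ \ Y_k|_J\in\alpha_kU,\ \ \max(Y_{k-1}(e),Y_k(e))\le-b\alpha_k\text{ for all }e\notin J\big\}$$
a.s. occur infinitely often.

*Proof.* For $l>k$, the law of $W_l$ given $W_k$ is normal. Its mean has norm at most $(k/l)|W_k|$. Its covariance is $V_{k,l}I$, where $V_{k,k}=0$ and $V_{k,l}=(1-\alpha_l)^2V_{k,l-1}+\alpha_l^2$. With $w_l=\min(l-k,l^\nu)$, we claim that
$$\tfrac14\alpha_l^2w_l\le V_{k,l}\le\alpha_l.\tag{10}$$
The upper bound follows by induction from $(1-\alpha_l)\alpha_{l-1}\le\alpha_l$. For the lower bound, $\alpha_lw_{l-1}\le1$ and $w_l\le w_{l-1}+1$ give inductively
$$V_{k,l}/\alpha_l^2\ge\tfrac14(1-2\alpha_l)w_{l-1}+1\ge\tfrac14w_{l-1}+\tfrac12\ge\tfrac14w_l.$$

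Let $\mathscr F_n$ be generated by $\mathscr G_n$ and $\zeta_1,\dots,\zeta_n$. Condition on $\mathscr F_n$ and on the whole sequence $(g_k)$, and suppose $G_k$ holds. Consider the event
$$W_{k-1}|_J\in\alpha_kU'-g_{k-1}|_J,\qquad -W_{k-1}(e)/\sqrt{\alpha_k}\in[R+1,R+2]\quad(e\notin J).$$
It places $W_{k-1}$ in a set of volume $c\,\alpha_k^{(|\mathscr I|+|J|)/2}$ within distance $C\sqrt{\alpha_k}$ of the origin. For large $k$, (10) shows that the density there is at least $c\,\alpha_k^{-|\mathscr I|/2}$. So the event has probability at least $c\,\alpha_k^{|J|/2}$.

On this event $Y_{k-1}(e)\le-\sqrt{\alpha_k}\le-b\alpha_k$ for $e\notin J$ and large $k$. Moreover,
$$(Y_k-Y_{k-1})/\alpha_k=\zeta_k-W_{k-1}+(g_k-g_{k-1})/\alpha_k$$
is $\zeta_k$ plus a bounded vector. With conditional probability at least $c$, therefore, $Y_k|_J\in\alpha_kU$ and $Y_k\le Y_{k-1}$ off $J$. Averaging over $(g_k)$ gives
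$$\Pr(E_k\mid\mathscr F_n)\ge c\,\alpha_k^{|J|/2}\quad\text{for all large }k.$$
How large $k$ must be depends on $n$ and the sample path, but $c$ does not.

In the other direction, (10) bounds the conditional density of $Y_l|_J$. Since $w_l\ge(l-k)^\nu$, for all $l>k$ we obtain
$$\Pr(E_l\mid\mathscr F_k)\le C\alpha_l^{|J|}V_{k,l}^{-|J|/2}\le C\alpha_{l-k}^{|J|/2}.$$

Let $Q_K=\sum_{k\le K}\alpha_k^{|J|/2}$, which diverges because $|J|\nu\le2$. Let $Z_K$ count the events $E_k$ that occur with $n<k\le K$. For large $K$, the two estimates give $\mathbb E[Z_K\mid\mathscr F_n]\ge cQ_K$ and $\mathbb E[Z_K^2\mid\mathscr F_n]\le CQ_K^2$. The Paley–Zygmund inequality yields $\Pr(E_k\text{ infinitely often}\mid\mathscr F_n)\ge c$, with $c$ independent of $n$. Lévy's zero-one law completes the proof. ∎

We now define the count for an individual MDP. Consider the tie-free models obtained from $M^*$ by keeping only a set $\mathscr B$ of optimal pairs, with at least one per state, and assigning arbitrary rewards to them. Let $h^*(i)$ be the greatest length of a run in such a model of excess at most $i$. Clearly $h^*(i)\le h(i)$.

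**Proposition 2 (The exact number of steps)** For the Gaussian learner the following hold almost surely.

(i) If $m<h^*(j)$, there are infinitely many misses.

(ii) If $m\ge h^*(j)$ and $P_k\equiv P^*$, then $\limsup_kT_k=h^*(j)$, so there are finitely many misses.

Moreover, some $M^*$ has $h^*(j)=h(j)$. Thus $h(\lfloor2/\nu\rfloor)$ is the least number of steps that suffices for every problem satisfying Assumptions 1 and 2.

*Proof.* **(i)** Take a run of length $h^*(j)\ge1$, starting at $\sigma$, in a tie-free model on a set $\mathscr B$. Put $\mathscr I=\mathscr E\setminus\sigma$ and $J=\mathscr B\setminus\sigma$.

In any model, replacing $r$ by $A^\sigma$ subtracts $v^\sigma$ from all values, by (1), and leaves all advantages unchanged. Positive scaling of the rewards also preserves runs. We may thus assume that the chosen rewards vanish on $\sigma$. Since the model is tie-free, the same run occurs for all rewards on $J$ in some ball $U$ and all transitions near $P^*$. Let $U'$ be a ball in $(-\infty,0)^J$, and set
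$$b=1+\frac{2}{1-\gamma}\sup_{x\in U}\|x\|.$$

Put $Y_k=A^\sigma_{M_k}|_{\mathscr I}$. Then $Y_k=W_k|_{\mathscr I}+g_k$, where $g_k$ is a smooth function of $P_k$ and $r_k|_\sigma$. These are independent of the reward noise on $\mathscr I$. The limit $g^*=A^\sigma_{M^*}|_{\mathscr I}$ is nonpositive and vanishes on $J$, because $\mathscr B$ consists of optimal pairs. For the learner of $(P_k,r_k|_\sigma)$ we have (4) and $|\theta_k-\theta_{k-1}|\le\alpha_k(\Lambda|\Delta_{k-1}|+|\xi_k|)$. Markov's inequality then gives the hypothesis on $G_k$ for a large enough $R$. By Lemma 5, $E_k$ occurs infinitely often.

On $E_k$ we have $Y_{k-1}<0$, so $\sigma$ is the only optimal policy of $M_{k-1}$. Also, $M_k$ has the same runs as the model with transitions $P_k$, rewards $0$ on $\sigma$, and rewards $Y_k/\alpha_k$ on $\mathscr I$. In that model every policy in $\mathscr B$ has value of norm at most $(b-1)/2$, so it gives negative advantage to all pairs outside $\mathscr B$. For large $k$, the run from $\sigma$ in $M_k$ is therefore the chosen run. Either $k-1$ is a miss, or $\pi_{k-1}=\sigma$ and $T_k=h^*(j)$. This proves (i).

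**(ii)** Since $M_k\to M^*$ and $\ell_k\to0$, the set $\mathscr B$ in the proof of Lemma 2 eventually contains only optimal pairs of $M^*$. The transitions are $P^*$, so $h^*(j)$ can replace $h(j)$ in that lemma and in Proposition 1. Hence $\limsup T_k\le h^*(j)$, and there are finitely many misses. If $h^*(j)\ge1$, the alternative at the end of part (i) then gives $T_k=h^*(j)$ infinitely often.

For the last assertion, take the transitions and discount factor of a model attaining $h(j)$, and set $r^*=0$. Then every pair is optimal. ∎

For the one-step scheme the criterion is explicit. Let $\pi$ be optimal for $M^*$, and let $(s,a)$ and $(t,a')$ be distinct optimal pairs outside $\pi$. We say that they *interact* if
$$\kappa\triangleq\gamma\big(P^*(t,a')-P^*(t,\pi(t))\big)\big(I-\gamma(P^*)^\pi\big)^{-1}\mathbf 1_s\ne0.$$
In words, using $a'$ once at $t$ changes the discounted number of later visits to $s$.

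**Corollary 2 (When one step suffices)** Consider the Gaussian learner with $m=1$ and $2/3<\nu\le1$. If two pairs interact for some optimal $\pi$, there are a.s. infinitely many misses. If none do and $P_k\equiv P^*$, there are a.s. finitely many.

*Proof.* By Proposition 2, it suffices to show that $h^*(2)\ge2$ exactly when two pairs interact. Let $\mathscr B=\pi\cup\{(s,a),(t,a')\}$, and let $\sigma$ be $\pi$ with action $a$ at $s$. The rewards on $\mathscr B$ can give arbitrary values to $x=A^\sigma(s,\pi(s))$ and $y=A^\sigma(t,a')-A^\sigma(t,\pi(t))$. By (1),
$$A^\pi(t,a')=y+\kappa x.\tag{11}$$

If $\kappa\ne0$, choose tie-free rewards with $(x,y)$ close to $(1,-\kappa/2)$. For $\kappa>0$, the step from $\sigma$ leads to $\pi$, which is not optimal by (11). For $\kappa<0$, it leads to $\pi$ with action $a'$ at $t$, which is worse than $\pi$ by (11). In both cases $h^*(2)\ge2$.

Now suppose every $\kappa$ vanishes, and consider a tie-free model on such a set $\mathscr B$. If $s\ne t$, the preferred action at either state does not depend on the action used at the other, by (11). It does not depend on the action used at the state itself, by (1). So $\mathscr H$ is constant and one step suffices. If $s=t$, label the policies so that the first step goes from $\sigma$ to $\pi$. Then $A^\pi(s,a)<0$ and $A^\pi(s,a')=y<0$, so $\pi$ is optimal. ∎

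## 4 DEGENERATE NOISE

Assumption 2 can fail when many ties depend on few parameters. Two unknown reward parameters already suffice to reproduce any run of policy iteration infinitely often.

**Proposition 3 (No constant count under Assumption 1 alone)** Let $(\bar r,P)$ be a tie-free model with a run of length greater than $m$. Then there is a problem with transitions $P$ and rewards linear in $\theta\in\mathbb R^2$ that satisfies Assumption 1 and a.s. has infinitely many misses.

*Proof.* Let the run start at $\sigma$, and let $r'$ equal $0$ on $\sigma$ and $-1$ elsewhere. Take $M(\theta)=(\theta^{(1)}r'+\theta^{(2)}\bar r,P)$, $\theta^*=0$ and $\theta_k=W_k$. Apply Lemma 5 with $\mathscr I=J=\{1,2\}$, $g_k=0$, and small balls $U'$ and $U$ around $(1,0)$ and $(0,1)$. On $E_k$, the policy $\sigma$ is the only optimal policy of $M_{k-1}$, and its run in $M_k$ is the given one. So $k-1$ or $k$ is a miss. ∎

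The remedy is to separate the ties deliberately. Draw one vector $u$ uniformly from $[0,1]^{\mathscr E}$, independently of the data. Then run Algorithm I on
$$\widehat M_k\triangleq(r_k+k^{-\beta}u,\,P_k),$$
with misses now referring to $\widehat M_k$. Li et al. (2020) perturb the rewards of an empirical MDP to separate the best action from the rest. Our estimate (12) is the isolation argument of Mulmuley, Vazirani, and Vazirani (1987), applied to several gaps at once in the spirit of Röglin and Teng (2009).

**Proposition 4 (Perturbed policy iteration)**

(i) Let Assumption 1 hold, let $m\ge h(j)$, and choose $\beta$ in the nonempty interval $\big(\frac\nu2,\ \nu-\frac1{j+1}\big)$. Then there are a.s. finitely many misses, and $\|v^*_{\widehat M_k}-v^*_{M_k}\|=o(\sqrt{\alpha_k})$.

(ii) Consider the empirical model of any MDP with observed rewards in $[0,1]$. Let $m=2$ and $1/2<\beta<2/3$. Then for every $k\ge1$,
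$$\Pr(k\text{ is a miss})\le\binom N3\frac{64}{(1-\gamma)^{12}}\,k^{-3(1-\beta)}.$$
In particular, the expected total number of misses is bounded in terms of $N$, $\gamma$ and $\beta$ alone.

*Proof.* Fix $t>0$ and a set $J$ of $j+1$ pairs. Suppose some optimal policy $\pi$ of $\widehat M_k$ avoids $J$ and has advantages in $[-t,0]$ on $J$. Then $v^\pi$ is the optimal value of the model with $J$ deleted, which does not depend on $u|_J$. Each $u(e)$ with $e\in J$ must therefore lie in an interval of length $k^\beta t$ determined by $M_k$ and the coordinates of $u$ outside $J$. Let $\hat\ell_k$ be the lag for the perturbed models. Lemma 2 and a union bound give
$$\Pr(k\text{ is a miss and }\hat\ell_k\le t)\le\binom N{j+1}(k^\beta t)^{j+1}.\tag{12}$$

**(i)** The interval is nonempty because $(j+1)\nu>2$. Since $(k-1)^{-\beta}-k^{-\beta}\le1/k\le\alpha_k$, the proof of Lemma 3 applies to $\hat\ell_k$. So for every $\varepsilon>0$, a.s. $\hat\ell_k\le k^\varepsilon\alpha_k$ eventually. With $t=k^\varepsilon\alpha_k$ and $\varepsilon$ small, the right side of (12) is summable, and the Borel–Cantelli lemma applies. The optimal values differ by at most $k^{-\beta}/(1-\gamma)$.

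**(ii)** Put $H=1/(1-\gamma)$. All values lie in $[0,2H]$. From round $k-1$ to round $k$, each perturbed reward changes by at most $2/k$. Each $P(e)v$ with $0\le v\le2H$ changes by at most $2H/k$. Thus $D_k\le H(2+2\gamma H)/k=2H^2/k$. Using (5), $\hat\ell_1\le2H$ and $k/i\le k-i+1$, we get
$$\hat\ell_k\le4H^2\sum_{i=1}^k\frac{\gamma^{k-i}}{i}\le\frac{4H^4}{k}.$$
Substituting $t=4H^4/k$ and $j=2$ in (12) gives the bound. ∎

## 5 CONCLUDING REMARKS

We have determined how much policy iteration per observation is needed to keep a learned MDP exactly solved. Under nondegenerate noise, the worst-case answer depends only on the steplength exponent. For sample averages it is two steps, one more than the scheme of Jiang and Shanbhag takes. With the second step, $v^{\pi_k}_{M_k}$ eventually equals $v^*_{M_k}$, so limit theorems for the learn-then-solve value estimator carry over unchanged.

Three comments delimit the results. First, a miss concerns optimality for the current estimate. By Lemma 3, $\pi_k$ is eventually optimal for the true model for every $m\ge1$. Second, the time of the last miss in Proposition 1 depends on the instance, and our only finite-time bound is for the perturbed scheme. We also have not computed $h(i)$ for $i\ge4$, so for $\nu\le1/2$ the count is characterized but not evaluated. Third, the proof of Lemma 4 needs the noise covariance to converge. This can fail when the data are collected by the changing policies $\pi_k$ themselves, and we do not know whether two unperturbed steps suffice in that setting.
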